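# The Radius of Regularity and the Cost of Verifying Solutions of Non-Smooth Systems

Claude

*Autonomous unpublished manuscript*

## 0 Introduction

An interval Newton method proves that $F(X)=0$ has exactly one solution in a box $\boldsymbol X\subset\mathbb R^n$ by working with a Lipschitz matrix $\boldsymbol A=[\check A-\Delta,\check A+\Delta]$ for $F$ over $\boldsymbol X$. Kearfott [13] gave rules that produce such matrices automatically when $F$ contains $|\cdot|$, $\max$ or branches. He observed that $\Delta$ then need not tend to zero with the width of $\boldsymbol X$, and obtained convergence when the non-smooth terms are not dominant. His Remark 1 adds that an accurate enough approximate solution always permits verification. Both conclusions rest on the hypothesis $\|\Delta\|_\infty\|\check A^{-1}\|_\infty<1$, which shrinking the box does not bring about. This raises the question of how weak the non-smooth terms must be for verification, by any method, to be affordable.

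A scale-invariant measure of their weakness is the *radius of regularity* [4, 18],

$$d(\boldsymbol A)=\inf\{\tau\ge0:\ [\check A-\tau\Delta,\check A+\tau\Delta]\text{ contains a singular matrix}\}.$$

At a nonsingular zero of a smooth system, $d(\boldsymbol A)\to\infty$ as the box shrinks. At a kink it generally stays bounded. Uniqueness holds as soon as $d(\boldsymbol A)>1$, but deciding this inequality is NP-hard [18]. The preconditioned Krawczyk and Gauss–Seidel tests instead require that the spectral radius $\rho=\rho(|\check A^{-1}|\Delta)$ be less than 1 [16]. Rump [19] proved

$$1/\rho\le d(\boldsymbol A)\le(3+2\sqrt2)\,n/\rho, \tag{1}$$

and the order $n$ is sharp. The standard tests are therefore guaranteed to apply only when $d(\boldsymbol A)$ is of order $n$.

This paper treats the range in between. Let $2\le R\le n$, and let $\boldsymbol A$ have rational end points.

- **Verification.** If $d(\boldsymbol A)>R$, a deterministic algorithm proves regularity and constructs an interval Newton operator in time $R^{22n/R}$ times a polynomial in the input length. With this operator, existence and uniqueness of an interior zero are verified from any sufficiently accurate approximation (Theorems 5 and 7).
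- **Convergence.** Under the same hypothesis, an iteration from any starting point halves a rigorous enclosure every $2^{O(n/R)}$ evaluations of $F$, however ill-conditioned $\check A$ may be (Theorem 7).
- **Lower bounds.** Consider any algorithm that proves uniqueness stably under small changes of the constant terms, and that succeeds whenever $d(\boldsymbol A)>R$. For $R=n^c$ with $0<c<1$, it cannot run in polynomial time unless P = NP. Under the exponential time hypothesis (ETH), it cannot run in time $2^{o((n/R)/\log n)}$. Under ETH, polynomial time is impossible even for $R=n/(\log n)^{1+\epsilon}$. These bounds hold for piecewise linear systems whose exact solution is known (Theorem 9).

Thus, under ETH, the exponent $n/R$ in the cost of such verification is correct up to logarithmic factors at each scale $R=n^c$. Measured by the radius it requires, no polynomial-time method improves on the standard tests by more than a factor $O((\log n)^{1+\epsilon})$. The same upper and lower bounds hold for approximating $d(\boldsymbol A)$ itself.

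To my knowledge, no approximation ratio $o(n)$ for $d(\boldsymbol A)$ was previously known in subexponential time, and hardness was known only for ratios bounded by a constant; see [3, 18]. A constant ratio is attainable when all entries of $\Delta$ are equal [10]. Toker [21] and Fu [7] proved strong inapproximability for the real structured singular value, but that problem is more general, since it allows repeated parameters. Diagonal rescaling has recently been used to speed up algorithms for complementarity problems [6], with bounds in terms of a different parameter, the handicap.

The upper bound adapts Gurvits' capacity method for stable polynomials [9], in a form related to [1]. It also uses a convex–concave relaxation like that of Nikolov and Singh [17], and Nesterov's rounding inequality [15]. The constants have not been optimized, and no claim of practical efficiency is made.

Notation and a bound on minors are given in §1, and an example in §2. The verification and convergence theory occupies §3. The lower bounds are proved in §4.

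## 1 Lipschitz Matrices with Inflated Rows

### 1.1 Notation

An interval matrix is *regular* if all its members are nonsingular. It is a *Lipschitz matrix* for $F$ over $\boldsymbol X$ if, for all $X,X'\in\boldsymbol X$, some member $A$ satisfies $F(X)-F(X')=A(X-X')$. Absolute values and the relation $\le$ are entrywise, while $\preceq$ is the semidefinite order. Norms are Euclidean, and $s_1\ge s_2\ge\cdots$ denote singular values. Throughout, $\check A$ is nonsingular and $C=\check A^{-1}$.

Each equation may be given its own inflation factor. Fix rational numbers $R_1,\dots,R_n\ge2$, and put

$$t=\sum_{i=1}^n\frac1{R_i}. \tag{2}$$

For $S\subseteq[n]=\{1,\dots,n\}$, let $\boldsymbol A_S$ have midpoint $\check A$, radii $R_i\Delta_{ij}$ in the rows $i\in S$, and radii zero in the other rows. If all $R_i$ equal $R$, then $t=n/R$, and $\boldsymbol A_{[n]}$ is regular exactly when $d(\boldsymbol A)>R$. In general, $t$ will act as an effective number of non-smooth equations.

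### 1.2 Known Results

- **(F1)** (Oettli–Prager; see [16].) An interval matrix with midpoint $\check A$ and radius $\Delta'$ contains a singular matrix if and only if $|\check A^TY|\le\Delta'^T|Y|$ for some $Y\ne0$.
- **(F2)** (See [22].) A real polynomial is *stable* if it is identically zero, or has no zero with all variables in the open upper half plane. If $Z_j\succeq0$, then $\det\sum_jx_jZ_j$ is stable and has nonnegative coefficients. Stability is preserved by giving a variable a real value, and by differentiating in a direction with nonnegative components.
- **(F3)** (See [15].) Let $U$ be a *correlation matrix*, that is, $U\succeq0$ with unit diagonal. The sign vector $\sigma$ of a centered Gaussian vector with covariance $U$ satisfies $\mathbb E\,\sigma\sigma^T\succeq(2/\pi)U$.
- **(F4)** (Weyl, Horn; see [11, §3.3].) For square matrices, $s_k(I+M)\le1+s_k(M)$. For real $T$ and $c\ge0$,
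$$\prod_k\big(1+c\,s_k(T^2)\big)\le\det(I+c\,T^TT).$$
- **(F5)** ([8, Theorem 4.3.13].) A convex function that can be evaluated to prescribed accuracy in polynomial time can be minimized to prescribed accuracy in polynomial time over a convex body with a polynomial-time membership test and known inner and outer balls.

### 1.3 Principal Minors

Suppose $\boldsymbol A_S$ is regular, and let $B=GC$ with $|G_{ij}|\le R_i\Delta_{ij}$. For $\sigma\in\{\pm1\}^S$, let $I_\sigma$ be diagonal, with entries $\sigma_i$ on $S$ and zero elsewhere. Write $I_S$ when all $\sigma_i=1$. Since $\boldsymbol A_S$ is connected,

$$p(\sigma)=\det(I-I_\sigma B)=\det(\check A-I_\sigma G)/\det\check A>0 .$$

Expansion in the principal submatrices $B[S']$ gives

$$p(\sigma)=\sum_{S'\subseteq S}(-1)^{|S'|}\det B[S']\prod_{i\in S'}\sigma_i .$$

The $2^{|S|}$ positive numbers $p(\sigma)$ therefore have mean 1, and $\pm\det B[S]$ is the mean of $p(\sigma)\prod_{i\in S}\sigma_i$. This gives

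**Lemma 1** *If $\boldsymbol A_S$ is regular and $B=GC$ with $|G_{ij}|\le R_i\Delta_{ij}$, then*

$$0<\det(I-I_SB)\le2^{|S|}\qquad\text{and}\qquad|\det B[S]|\le1 .$$

## 2 Example – Weak Kinks on a Cycle

For $0<a\le1/2$, consider

$$\begin{aligned}f_1(X)&=x_1+x_n+a|x_n|,\\ f_j(X)&=x_j-x_{j-1}-a|x_{j-1}|,\qquad 2\le j\le n.\end{aligned}$$

Over any box about the zero $X=0$, the rules of [13] replace each $a|x_j|$ by a derivative in $[-a,a]$. If the values chosen are $\delta_1,\dots,\delta_n$, the determinant is $1+\prod_j(1+\delta_j)$. This is positive whenever all $|\delta_j|\le1$, so $d(\boldsymbol A)>1/a$.

On the other hand, $\check A=I-J$ for a signed cyclic shift $J$ with $J^n=-I$. Hence $C=\frac12(I+J+\dots+J^{n-1})$ has all entries $\pm\frac12$, and $\rho=an/2$. The standard tests thus fail on every such box once $a\ge2/n$, although each kink is very weak.

With $R_i=1/a$, the quantity (2) is $t=an$. The results below handle every system with bounded $t$ in polynomial time, without using any special structure.

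## 3 Verification and Convergence Theory

The algorithm makes two checks. One is that every set of $O(t)$ rows can be inflated without producing a singular matrix. The other is that a single diagonal scaling leaves every preconditioned perturbation with only $O(t)$ large singular values. It is shown in §3.1 and §3.2 that such a scaling exists, and in §3.3 that the two checks imply regularity.

### 3.1 A Determinant Inequality

Let $q(x,y)=q_0(y)+x\,q_1(y)$ be stable, with nonnegative coefficients. Put $a=q_0(0)$, $b=q_1(0)$ and $c=q_0'(0)$. We first show that, for every $r>0$,

$$\inf_{w>0}\frac{q(w,r^2w)}{w}\le e^r(b+rc). \tag{3}$$

If $a=0$, the quotient tends to $b+r^2c$ as $w\to0$, and (3) follows from $r\le e^r$.

Let $a>0$. By (F2), $q_0$ has only real roots, and they are negative. Hence $q_0(y)\le a\,e^{cy/a}$ for $y\ge0$. If $q_1\not\equiv0$, then $q_0/q_1$ has nonnegative imaginary part in the upper half plane, since otherwise $x=-q_0(y)/q_1(y)$ would contradict stability. It is therefore nondecreasing on $(0,\infty)$. So $q_1(y)/q_0(y)\le b/a$ for $y\ge0$, and this also holds if $q_1\equiv0$. Consequently,

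$$\frac{q(w,r^2w)}w\le e^{cr^2w/a}\Big(\frac aw+b\Big).$$

Taking $w=a/(rc)$, or letting $w\to\infty$ if $c=0$, proves (3).

Now let $B$ be a random $n\times n$ matrix with independent rows $b_i^T$, each taking finitely many values. Put $Z_i=\mathbb E\,b_ib_i^T$, let $r_1,\dots,r_n>0$, and define

$$Q_0=\det\Big(\operatorname{diag}(x)+\sum_iy_iZ_i\Big),\qquad Q_k=\Big(\frac{\partial}{\partial x_k}+r_k\frac{\partial}{\partial y_k}\Big)Q_{k-1}\Big|_{x_k=y_k=0}.$$

By (F2), each $Q_k$ is stable with nonnegative coefficients. It has degree at most one in each $x_i$.

Let $\kappa_k$ be the infimum of $Q_k/\prod_{i>k}w_i$ over the substitutions $x_i=w_i$, $y_i=r_i^2w_i$ with $w_i>0$ for $i>k$. Fix $w_{k+1},\dots,w_n$ and apply (3) to $Q_{k-1}$ as a polynomial in $(x_k,y_k)$. Taking the infimum over the fixed values gives $\kappa_{k-1}\le e^{r_k}\kappa_k$.

The constant $\kappa_n=Q_n$ is the sum, over all $S\subseteq[n]$, of $\prod_{i\in S}r_i$ times the coefficient of $\prod_{i\notin S}x_i\prod_{i\in S}y_i$ in $Q_0$. That coefficient is linear in each $Z_i$ with $i\in S$. It equals $(\det B[S])^2$ when each $Z_i$ is replaced by $b_ib_i^T$, so by independence it is $\mathbb E(\det B[S])^2$. We have proved

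**Lemma 2** *With $B$, $Z_i$ and $r_i$ as above,*

$$\inf_{w>0}\frac{\det\big(\operatorname{diag}(w)+\sum_ir_i^2w_iZ_i\big)}{w_1\cdots w_n}\le e^{r_1+\dots+r_n}\sum_{S\subseteq[n]}\mathbb E(\det B[S])^2\prod_{i\in S}r_i .$$

### 3.2 A Common Scaling

Let $D_i=\operatorname{diag}(\Delta_{i1},\dots,\Delta_{in})$. For $\xi\in\mathbb R^n$ and a tuple $U=(U_1,\dots,U_n)$ of correlation matrices, define

$$\varphi(\xi,U)=\log\det\Big(\operatorname{diag}(e^{\xi_i})+4\sum_ie^{\xi_i}C^TD_iU_iD_iC\Big)-\sum_i\xi_i,$$

and put $\Phi(\xi)=\max_U\varphi(\xi,U)$. The function $\varphi$ is continuous, and concave in $U$. It is convex in $\xi$, because by (F2) the determinant is a nonnegative combination of exponentials of linear forms in $\xi$.

The role of $\Phi$ is as follows. Let $|E|\le\Delta$, and set

$$P=\operatorname{diag}(e^{\xi_i/2}),\qquad T=PECP^{-1}. \tag{4}$$

Row $i$ of $E$ is $\varepsilon_i^TD_i$ for some $\varepsilon_i\in[-1,1]^n$. Raising the diagonal of $\varepsilon_i\varepsilon_i^T$ to 1 produces a correlation matrix $U_i\succeq\varepsilon_i\varepsilon_i^T$. Since $PT^TTP=\sum_ie^{\xi_i}C^TD_i\varepsilon_i\varepsilon_i^TD_iC$, it follows that

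$$\det(I+4T^TT)\le e^{\Phi(\xi)}\qquad\text{for all }|E|\le\Delta . \tag{5}$$

To bound $\Phi$, suppose $\boldsymbol A_{[n]}$ is regular, and fix $U$. Choose independent sign vectors $\sigma_i$ for the $U_i$ as in (F3). Put $b_i=R_iC^TD_i\sigma_i$ and $r_i=3/R_i$. Since $18/\pi>4$,

$$r_i^2\,\mathbb E\,b_ib_i^T\succeq4\,C^TD_iU_iD_iC .$$

Lemma 1 applies to every realization of $B$ and every $S$. Lemma 2 therefore yields

$$\inf_\xi\varphi(\xi,U)\le\sum_ir_i+\sum_i\log(1+r_i)\le6t .$$

The tuples $U$ form a compact convex set, so the minimax theorem [20] allows $\inf_\xi$ and $\max_U$ to be exchanged. This proves

**Theorem 3** *If $\boldsymbol A_{[n]}$ is regular, then $\inf_\xi\Phi(\xi)\le6t$.*

### 3.3 From Few Rows to All Rows

Put $K=\lceil22t\rceil+4$. Regularity of $\boldsymbol A_{[n]}$ is not assumed in this subsection. It is replaced by the following two conditions.

**Assumption 1** *The vector $\xi$ satisfies $\Phi(\xi)\le6t+2$.*

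**Assumption 2** *$\boldsymbol A_S$ is regular whenever $|S|\le K$.*

Fix $|E|\le\Delta$, let $T$ be as in (4), and put

$$B=\operatorname{diag}(R_i)\,EC,\qquad f(z)=\det(I-zEC),\quad z\in\mathbb C .$$

Row $i$ of $I-zEC$ is $1-z/R_i$ times row $i$ of $I$, plus $z/R_i$ times row $i$ of $I-B$. By multilinearity,

$$f(z)=\sum_{S\subseteq[n]}\ \prod_{i\in S}\frac z{R_i}\ \prod_{i\notin S}\Big(1-\frac z{R_i}\Big)\ \det(I-I_SB). \tag{6}$$

Let $g_+(z)$ be the part of this sum with $|S|\le K$. Let $g_-(z)$ be the same expression formed with $-E$ in place of $E$. Then $f(z)-g_+(z)$ and $f(-z)-g_-(z)$ are divisible by $z^{K+1}$.

By Assumption 2 and Lemma 1, every determinant occurring in $g_\pm$ lies in $(0,2^{|S|}]$. Hence

$$|g_\pm(z)|\le\prod_i\Big(1+\frac{3|z|}{R_i}\Big)\le e^{6t}\qquad\text{for }|z|\le2 . \tag{7}$$

At $z=1$ all terms are positive. Keeping only $S=\emptyset$, and using $1-x\ge4^{-x}$ on $[0,\frac12]$, gives

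$$g_+(1)\,g_-(1)\ge16^{-t}\ge e^{-3t}. \tag{8}$$

Nothing is known about the signs of the discarded terms of (6). However, the product

$$h(z)=f(z)f(-z)=\det(I-z^2T^2)$$

is controlled by the scaling. By (F4), (5) and Assumption 1,

$$|h(z)|\le\prod_k\big(1+4s_k(T^2)\big)\le e^{6t+2}\qquad\text{for }|z|\le2 . \tag{9}$$

The polynomial $h-g_+g_-$ is divisible by $z^{K+1}$. By (7) and (9), its modulus is at most $9e^{12t}$ on $|z|=2$. Apply the maximum principle to its quotient by $z^{K+1}$. Since $22\log2>15$,

$$|h(1)-g_+(1)g_-(1)|\le9e^{12t}\,2^{-K-1}\le\tfrac9{32}e^{-3t}.$$

Together with (8), this shows

$$\det(I-T^2)\ge\tfrac12e^{-3t}. \tag{10}$$

By (F4) and the second inequality in (9), the product of the $n-1$ largest singular values of $I-T^2$ is at most $e^{6t+2}$. So (10) gives $\|(I-T^2)^{-1}\|\le2e^{9t+2}$. Also, (5) gives $\|T\|\le\frac12e^{3t+1}$, and hence $\|I\pm T\|\le e^{3t+1}$. Finally,

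$$(I-T)^{-1}=(I+T)(I-T^2)^{-1},\qquad I-T=P(\check A-E)CP^{-1}.$$

These facts combine to give

**Theorem 4** *Under Assumptions 1 and 2, $\boldsymbol A$ is regular. Moreover, for every $A\in\boldsymbol A$, the matrix $M=PACP^{-1}$ satisfies*

$$\|M\|\le\alpha=e^{3t+1},\qquad\|M^{-1}\|\le\beta=e^{12t+4}.$$

### 3.4 Checking the Assumptions

In this subsection, "poly" denotes a polynomial in the bit length of $\check A$, $\Delta$ and the $R_i$.

#### 3.4.1 Computing the Scaling

We first bound the range of $\xi$ that must be searched. Write $U_i=\Gamma_i^T\Gamma_i$ with $\Gamma_i$ square. Then $\varphi(\xi,U)=\log\det(I+4L^TL)$, where the $n^2\times n$ matrix $L$ has entries

$$L_{(i,l),j}=e^{(\xi_i-\xi_j)/2}\,(\Gamma_iD_iC)_{lj}.$$

Call the pair $(i,j)$ *void* if column $j$ of $D_iC$ is zero. The corresponding entries of $L$ then vanish for all $\xi$ and $U$.

Suppose $\inf\Phi\le6t$, and take $\xi$ with $\Phi(\xi)\le6t+\frac12\le3n+1$. With all $\Gamma_i=I$, each entry $\nu$ of $L$ satisfies $1+4\nu^2\le e^{3n+1}$. The nonzero entries of $D_iC$ have modulus at least $2^{-\rm poly}$. Hence $\xi_i-\xi_j\le{\rm poly}$ for every pair that is not void.

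Let $\Lambda$ be a larger polynomial bound. Sort the $\xi_i$, and shorten to $\Lambda$ each gap between consecutive values that exceeds $\Lambda$. For any $U$, there are three cases.

- If no such gap separates $\xi_i$ from $\xi_j$, the entries $L_{(i,l),j}$ are unchanged.
- If one does and $\xi_i>\xi_j$, the pair is void.
- If one does and $\xi_i<\xi_j$, the entries have modulus at most $2^{\rm poly}e^{-\Lambda/2}$, both before and after the change.

The function $s\mapsto\log(1+4s^2)$ is 2-Lipschitz, so $\varphi$ changes by at most $2n$ times the norm of the change in $L$. This is below $\frac12$ for a suitable $\Lambda={\rm poly}$. Adding a constant to all $\xi_i$ has no effect. Thus $\Phi\le6t+1$ somewhere in $[0,n\Lambda]^n$.

For $\xi$ of polynomial magnitude, the matrix in the definition of $\varphi$ has eigenvalues between $2^{-\rm poly}$ and $2^{\rm poly}$. So (F5), applied to the off-diagonal entries of the $U_i$, evaluates $\Phi(\xi)$ in polynomial time. (To obtain a concave function defined everywhere, continue the logarithm of each eigenvalue by its tangent line below the lower bound.)

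The function $\Phi$ is convex, and $2n$-Lipschitz in the maximum norm. Use (F5) again to minimize it over $[0,n\Lambda]^n$ to within $\frac14$. Round $P$ to a rational matrix at a further loss of at most $\frac14$. Evaluate $\Phi$ there to within $\frac14$, and accept if the computed value is at most $6t+\frac74$. Acceptance proves Assumption 1, and it occurs whenever $\inf\Phi\le6t$.

#### 3.4.2 Checking Small Sets of Rows

It suffices to check the sets $S$ of size $k=\min\{n,K\}$. By (F1), $\boldsymbol A_S$ contains a singular matrix if and only if some $Y\ne0$ satisfies

$$|(\check A^TY)_j|\le\sum_{i\in S}R_i\Delta_{ij}|y_i|\qquad\text{for all }j .$$

Since $\check A$ is nonsingular, such a $Y$ can be normalized by $\sum_{i\in S}|y_i|=1$. For each choice of the signs of the $y_i$ with $i\in S$, this is a linear feasibility problem. So $2^k\binom nk$ linear programs decide Assumption 2.

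Suppose all $R_i=R$. If $K\le n$, this number is at most $(2en/K)^K\le R^K$. If $K>n$, it is $2^n\le R^K$. With Theorems 3 and 4, this gives

**Theorem 5** *Let $\check A$, $\Delta$ and $R_1,\dots,R_n\ge2$ be rational, with $\check A$ nonsingular. A deterministic algorithm does one of the following.*

1. *It proves that $\boldsymbol A$ is regular, and returns a rational diagonal $P$ for which the bounds of Theorem 4 hold.*
2. *It correctly reports that $\boldsymbol A_{[n]}$ is not regular.*

*Its running time is $2^k\binom nk\,{\rm poly}$, where $k=\min\{n,\lceil22t\rceil+4\}$. In particular, if $2\le R\le n$ and $d(\boldsymbol A)>R$, then regularity is proved in time $R^{22n/R}\,{\rm poly}$.*

The algorithm also estimates $d(\boldsymbol A)$. If $\rho=0$, then $d(\boldsymbol A)=\infty$. Otherwise (1) supplies a rational $\tau_0$ with $\tau_0<d(\boldsymbol A)\le12n\tau_0$. Apply Theorem 5, with all $R_i=R$, to the radii $2^j\tau_0\Delta$ for $j=1,2,\dots$. The second outcome first occurs at some $j=O(\log n)$, and then $2^{j-1}\tau_0<d(\boldsymbol A)\le2^j\tau_0R$. Hence

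**Corollary 6** *For rational data and $2\le R\le n$, the radius of regularity can be approximated within a factor $2R$ in deterministic time $R^{22n/R}\,{\rm poly}$.*

### 3.5 Existence, Uniqueness and Convergence

Let $\boldsymbol A$ be a Lipschitz matrix for $F$ over $\boldsymbol X$, and let $P$ satisfy the bounds of Theorem 4. With $\pi$ the coordinatewise projection onto $\boldsymbol X$, extend $F$ by

$$\tilde F(X)=F(\pi X)+\check A(X-\pi X).$$

For any $X,X'$, there is a diagonal $\Theta$ with entries in $[0,1]$ such that $\pi X-\pi X'=\Theta(X-X')$. For $A\in\boldsymbol A$, the matrix $A\Theta+\check A(I-\Theta)$ is again in $\boldsymbol A$. So $\boldsymbol A$ is a Lipschitz matrix for $\tilde F$ over all of $\mathbb R^n$.

Let $v_i$ be the norm of row $i$ of $CP^{-1}$, and define the box

$$\boldsymbol N(X)=X+\beta\,\|P\tilde F(X)\|\,[-v,v]. \tag{11}$$

If $A\in\boldsymbol A$ and $A(X'-X)=-\tilde F(X)$, Theorem 4 gives $\|P\check A(X'-X)\|\le\beta\|P\tilde F(X)\|$, so $X'\in\boldsymbol N(X)$. Thus (11) is an interval Newton operator in the sense of [13, §3.2.1], and it contains every zero of $\tilde F$.

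To improve the center $X$, we use the separation argument from Clarke's inverse function theorem [2]. Put $Y=P\tilde F(X)$. Let $V$ be the shortest vector in the compact convex set

$$\{M^TY:\ M=PACP^{-1},\ A\in\boldsymbol A\}.$$

Finding $V$ is a convex quadratic program. Set

$$X^+=X-\alpha^{-2}CP^{-1}V. \tag{12}$$

Minimality gives $Y^TMV\ge\|V\|^2$ for all these $M$, and Theorem 4 gives $\|V\|\ge\|Y\|/\beta$. For one of these $M$, we have $P\tilde F(X^+)=Y-\alpha^{-2}MV$. Therefore

$$\|P\tilde F(X^+)\|^2\le\|Y\|^2-\alpha^{-2}\|V\|^2\le\big(1-(\alpha\beta)^{-2}\big)\|Y\|^2 .$$

The residuals thus decrease geometrically. Since $\|V\|\le\alpha\|Y\|$, the steps are summable, and the iterates converge to a zero $X^*$ of $\tilde F$. It is the only zero, because $\boldsymbol A$ is regular. So $F$ has a zero in $\boldsymbol X$ exactly when $X^*\in\boldsymbol X$. We obtain

**Theorem 7** *Let $\boldsymbol A$ be a rational Lipschitz matrix for $F$ over $\boldsymbol X$. Suppose the algorithm of Theorem 5 returns $P$, as it must if $\boldsymbol A_{[n]}$ is regular. Then:*

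1. *$F$ has at most one zero in $\boldsymbol X$. It has one if $\boldsymbol N(\check X)\subseteq\boldsymbol X$, and none if $\boldsymbol N(\check X)\cap\boldsymbol X=\emptyset$.*
2. *If $F$ has a zero in the interior of $\boldsymbol X$, then $\boldsymbol N(\check X)\subseteq\boldsymbol X$ for all $\check X$ sufficiently close to it.*
3. *From any starting point, in exact arithmetic, each step (12) multiplies the widths of $\boldsymbol N$ by at most $(1-e^{-30t-10})^{1/2}$. A step costs one evaluation of $F$ and one convex quadratic program. One of the tests in part 1 eventually succeeds, unless $F$ has a zero on the boundary of $\boldsymbol X$.*

**Remark 1** If $d(\boldsymbol A)>R$ is known in advance, Assumption 2 need not be checked. The preparation then takes polynomial time, and each halving takes $2^{O(n/R)}$ steps. This number is polynomial for $R\ge n/\log n$.

## 4 Lower Bounds

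### 4.1 Systems and Tests

Consider rational systems

$$F(X)=\check AX+H|X|, \tag{13}$$

where $H$ has at most one nonzero entry in each column. The point $X=0$ is an exact zero. Over any box about it, the rules of [13] give $\boldsymbol A=[\check A-|H|,\check A+|H|]$. This involves no overestimation, since each vertex of $\boldsymbol A$ is the Jacobi matrix of $F$ on an orthant.

By a *uniqueness test* we mean any algorithm that accepts (13) only if, for some box $\boldsymbol X$ about 0 and some $\delta>0$, each equation $F(X)=W$ with $\|W\|\le\delta$ has at most one solution in $\boldsymbol X$. This property is needed whenever the constant terms are known only to within rounding error. The test has *threshold* $R(n)$ if it accepts every system (13) with $d(\boldsymbol A)>R(n)$. The algorithm of Theorem 5 is such a test.

A uniqueness test must reject if $\boldsymbol A$ contains a singular matrix. Indeed, let $(\check A+H\operatorname{diag}(\delta_j))V=0$ with $V\ne0$ and $|\delta_j|\le1$. By the intermediate value theorem, there are $x_j$ with $|x_j+v_j|-|x_j|=\delta_jv_j$. Then $F(X+V)=F(X)$. By homogeneity, the two points and their common value can be scaled arbitrarily close to 0.

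### 4.2 Chains of Weak Kinks

Fix an integer $R\ge2$ and a rational $\gamma\in(0,\frac12]$. Put

$$a=\frac1{2R},\qquad\eta=\frac\gamma8,\qquad J=\lceil\log_2(1/\eta)\rceil,\qquad q=2RJ .$$

A *gate* has as its input a linear form $u$ in earlier unknowns. It introduces new unknowns $z_0,\dots,z_q$ and the equations

$$z_0+z_q-u=0,\qquad z_j-z_{j-1}-a|z_{j-1}|=0\quad(1\le j\le q). \tag{14}$$

Its output is $z_q$.

Let $\psi$ be a 3-CNF formula with $m$ clauses, and hence at most $3m$ variables. Start with one unknown $x_0$, and proceed as follows.

- For each variable, take a gate with input $x_0$. If its output is $o$, represent the positive literal by $o$ and the negative literal by $x_0-o$.
- For each clause, with literals represented by $l_1,l_2,l_3$, take two gates. The first has input $l_2-l_1$ and output $o'$. The second has input $l_3-l_1-o'$ and output $o''$. The *value* of the clause is $l_1+o'+o''$.
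- Add the equation stating that $\theta x_0$ equals the mean of the clause values, where $\theta=1-\gamma/2$.

This is a system of the form (13), with at most $1+5m(q+1)\le11mRJ$ unknowns. Equations $x_j=0$ in new unknowns pad it to any larger size.

A matrix in $[\check A-R|H|,\check A+R|H|]$ arises by replacing each term $a|z|$ with $sz$, where $|s|\le\frac12$. Consider a null vector of such a matrix. In each gate, $z_q=\lambda z_0$ with $\lambda=\prod_j(1+s_j)>0$. Hence

$$z_q=\omega u,\qquad\omega=\frac{\lambda}{1+\lambda}\in(0,1).$$

The gate equations therefore determine all unknowns as multiples of $x_0$. The last equation becomes $(\theta-g)x_0=0$, where $g$ is the mean clause value for $x_0=1$. The matrix is singular exactly when $g=\theta$.

For $x_0=1$, each literal is $\omega$ or $1-\omega$, and each clause has the value

$$(1-\omega'')\big((1-\omega')l_1+\omega'l_2\big)+\omega''l_3 .$$

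So $g$ is affine in each gate parameter separately. When all parameters are 0 or 1, $g$ is the fraction of clauses in which a selected literal is true. If no assignment satisfies more than $(1-\gamma)m$ clauses, it follows that $g\le1-\gamma<\theta$ throughout the unit cube. Then $d(\boldsymbol A)>R$.

Suppose instead that $\psi$ is satisfiable, and allow only $|s|\le a$. We have $(1+a)^q\ge2^J\ge1/\eta$ and $(1-a)^q\le\eta$. So each gate parameter can independently be made at least $1-\eta$, or at most $\eta$. Follow a satisfying assignment, and select a true literal in each clause. This gives

$$g\ge(1-\eta)^3\ge1-\tfrac38\gamma>\theta .$$

At the midpoint matrix, $g=\frac12<\theta$. By continuity, $\boldsymbol A$ contains a singular matrix. We have shown

**Lemma 8** *For every $n\ge11mR\lceil\log_2(8/\gamma)\rceil$, a system (13) in $n$ unknowns can be constructed from $\psi$, in time polynomial in $n$ and the bit length of $\gamma$, with these properties. If $\psi$ is satisfiable, then $d(\boldsymbol A)\le1$. If no assignment satisfies more than $(1-\gamma)m$ clauses, then $d(\boldsymbol A)>R$.*

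### 4.3 Consequences

By [12], ETH implies that satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$. The stronger hypothesis Gap-ETH [5, 14] asserts the same, for some fixed $\gamma>0$, about distinguishing the two cases of Lemma 8.

Given a threshold $R(n)$, apply Lemma 8 with $\lceil R(n)\rceil$ and the least admissible $n$. A uniqueness test with that threshold rejects in the first case and accepts in the second. So does an estimate of $d(\boldsymbol A)$ within a factor $R(n)$.

With $\gamma=1/m$, this decides satisfiability, and $n/R(n)=O(m\log m)$. For $R(n)=n^c$, the dimension $n$ is then polynomial in $m$, and $n^{1-c}/\log n=O(m)$. For $R(n)=n/(\log n)^{1+\epsilon}$, we get $n=2^{o(m)}$. With $\gamma$ fixed, $n/R(n)=O(m)$. These observations give

**Theorem 9** *Fix $0<c<1$ and $\epsilon>0$.*

1. *Unless P = NP, no uniqueness test with threshold $n^c$ runs in polynomial time. Unless NP = coNP, this remains true if the test may use a certificate of polynomial length.*
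2. *Under ETH, no test with threshold $n^c$ runs in time $2^{o(n^{1-c}/\log n)}$. Under Gap-ETH, none runs in time $2^{o(n^{1-c})}$.*
3. *Under ETH, no test with threshold $n/(\log n)^{1+\epsilon}$ runs in polynomial time.*

*The same deterministic lower bounds hold for approximating $d(\boldsymbol A)$ within the stated factors. All of them hold for entries of $O(\log n)$ bits.*

For comparison, Theorem 5 attains threshold $n^c$ in time $2^{O(n^{1-c}\log n)}$ on such inputs. It attains threshold $\epsilon n$ in polynomial time, for each fixed $\epsilon>0$.

**Remark 2** Theorem 9 concerns uniqueness that is stable under changes of the constant terms. It also applies to every interval Newton method that encloses the solution set of $\boldsymbol AV=-F(\check X)$ in a bounded box, since such an enclosure proves regularity. It does not exclude cheaper proofs, by other means, of existence alone or of uniqueness for one exact right-hand side. Those questions, and the logarithmic gap between Theorems 5 and 9, are not settled here.

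## References

[1] N. Anari and S. Oveis Gharan. A generalization of permanent inequalities and applications in counting and optimization. In *Proc. 49th ACM STOC*, 2017.

[2] F. H. Clarke. On the inverse function theorem. *Pacific J. Math.*, 64:97–102, 1976.

[3] G. E. Coxson and C. L. DeMarco. The computational complexity of approximating the minimal perturbation scaling to achieve instability in an interval matrix. *Math. Control Signals Systems*, 7:279–291, 1994.

[4] J. W. Demmel. The componentwise distance to the nearest singular matrix. *SIAM J. Matrix Anal. Appl.*, 13:10–19, 1992.

[5] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC Report TR16-128, 2016.

[6] M. E.-Nagy and L. A. Végh. Handicap reduction for linear complementarity problems. arXiv:2605.10701, 2026.

[7] M. Fu. The real structured singular value is hardly approximable. *IEEE Trans. Automat. Control*, 42:1286–1288, 1997.

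[8] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin, 1988.

[9] L. Gurvits. Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. *Electron. J. Combin.*, 15:R66, 2008.

[10] D. Hartman and M. Hladík. Tight bounds on the radius of nonsingularity. In *Scientific Computing, Computer Arithmetic, and Validated Numerics*, LNCS 9553. Springer, 2016.

[11] R. A. Horn and C. R. Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.

[12] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.*, 63:512–530, 2001.

[13] R. B. Kearfott. Treating non-smooth functions as smooth functions in global optimization and nonlinear systems solvers. In *Scientific Computing and Validated Numerics*. Akademie Verlag, Berlin, 1996.

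[14] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *Proc. 44th ICALP*, 2017.

[15] Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*, 9:141–160, 1998.

[16] A. Neumaier. *Interval Methods for Systems of Equations*. Cambridge University Press, 1990.

[17] A. Nikolov and M. Singh. Maximizing determinants under partition constraints. In *Proc. 48th ACM STOC*, 2016.

[18] S. Poljak and J. Rohn. Checking robust nonsingularity is NP-hard. *Math. Control Signals Systems*, 6:1–9, 1993.

[19] S. M. Rump. Ill-conditioned matrices are componentwise near to singularity. *SIAM Review*, 41:102–112, 1999.

[20] M. Sion. On general minimax theorems. *Pacific J. Math.*, 8:171–176, 1958.

[21] O. Toker. On the conservatism of upper bound tests for structured singular value analysis. In *Proc. 35th IEEE Conference on Decision and Control*, 1996.

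[22] D. G. Wagner. Multivariate stable polynomials: theory and applications. *Bull. Amer. Math. Soc.*, 48:53–84, 2011.
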